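\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\noindent{\large Minimax rates for nonparametric multiple-class classification with class-specific variables}

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

\noindent
Chen and Chang studied classification problems in which the density of each class depends on its own small set of variables, and showed that the error rate of a kernel rule converges to the Bayes error. We determine the optimal rate of this convergence. Our upper and lower bounds agree up to constants that are free of the number of classes $c$, the number of variables $d$ and the individual training sample sizes. The classes may differ in smoothness and in their numbers of relevant variables. The bounds match for every smoothness when no margin condition is imposed, and also over an explicit range of margin exponents. The cost of not knowing the variable sets is an additive term when there are few classes. It grows with $c$ until it amounts to dividing each sample size by $\log(cd)$. Under a mild condition on the sample sizes, a rule based on successive elimination of classes attains the optimal rate with no logarithmic loss, without knowing the variable sets, the smoothness or the margin exponent. We also obtain the exact growth condition on $c$ and $d$ for uniform consistency, and an allocation of training samples that is optimal up to a constant.

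\section{Introduction}

When many variables are recorded for many classes, a few variables may describe each class although no short list describes them all. \citet{CC19,CC22} model this situation by letting the density of Class $y$ depend on $r_y$ of the $d$ variables and be uniform in the others. They estimate each density by the rodeo method of \citet{LLW07}. The main theorem of \citet{CC22} states that the error rate $L_n$ of the resulting rule converges almost surely to the Bayes error $L^\star$. The leading term of the accompanying bound is of order
\begin{equation}\label{eq:CC}
\sum_{y=1}^c \frac{n_y}{n}\,n_y^{-2/(4+r_y)},
\end{equation}
where $n_y$ is the sample size of Class $y$ and $n=\sum_y n_y$. They also use this bound to choose the $n_y$. Their analysis keeps $c$ fixed, does not quantify the effect of $d$, and has no lower bound.

Sharper results are available in neighboring problems. For two classes in a fixed dimension, \citet{AT07} obtained the minimax rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ under smoothness $\beta$, margin exponent $\alpha$ and a strong density assumption. For $c$ classes and $\beta\le1$, \citet{PS20} proved upper bounds in which $1/n$ is replaced by $(\log c)/n$ for a tuned nearest neighbor rule, and by $c^3(\log n)/n$ for an adaptive rule. These exponents involve all $d$ variables. Selecting one common set of variables does not remove the difficulty, since the posterior probabilities depend on the union of the class-specific sets. In sparse regression, \citet{YT15} showed that an unknown variable set adds a term of order $(\log d)/n$ to the squared risk. For two classes in high dimensions, \citet{Ab24} gave rates for sparse additive models that are optimal up to logarithms. \citet{XGT26} treated sparse functions of smoothness at most one under a margin condition, using decision trees at a cost of $\log(nd)$ per leaf. The joint effect of $c$ and $d$ has been studied in Gaussian and multinomial logistic models \citep{AP19,AGL21,MK26}. We know of no matching bounds in $c$, $d$ and $n_1,\dots,n_c$ for nonparametric classes with their own variable sets.

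We give such bounds in this paper. In the simplest case, each class has $r$ relevant variables, smoothness $\beta$ and $\bar n\ge\log(cd)$ training samples. For $\alpha\le\min\{1,(r-1)/\beta\}$, the minimax value of $\E L_n-L^\star$ is then of exact order
\begin{equation}\label{eq:balanced}
\frac1c\left[\Big(\frac{\log c}{\bar n}\Big)^{\frac{\beta}{2\beta+r}}
+\min\left\{\Big(\frac{\log d}{\bar n}\Big)^{\frac{\beta}{2\beta+r}},\
\Big(\frac{c\log d}{\bar n}\Big)^{\frac1{2+\alpha}}\right\}\right]^{1+\alpha}.
\end{equation}
The general result allows $r_y$, $\beta_y$ and $n_y$ to vary among classes.

Our rule draws on several known ideas. Estimates are compared in pairs as in \citet{GL11}. Classes are discarded in stages, as in bandit problems with covariates \citep{PR13} and in active learning \citep{Mi12}, and runs of different accuracy are nested in the spirit of \citet{LCK17}. The step that removes the extra logarithms is to compare two estimates through the \emph{volume} on which they disagree, within the region where the label is still undecided. The lower bound uses the methods of Assouad and Fano \citep[see][]{Ts09}. Its main difficulty is that perturbations placed in different variables overlap, and the margin condition has to hold on the overlaps.

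Section 2.1 describes the model. Sections 2.2 and 2.3 explain how bandwidths and variables are chosen and how classes are eliminated. Section 2.4 treats training sample sizes, and Section 2.5 states the main theorems. Section 3 gives examples, and Section 4 is a summary. The proofs are in the Supplementary.

\section{Nonparametric Elimination Classifier with Variable Detection}

\subsection{Model and nonparametric estimates}

Let $X\in[0,1]^d$ and $Y\in\{1,\dots,c\}$, where $c,d\ge2$. Class $y$ has prior probability $p_y$ and density $f_y$. Put $q_y=cp_yf_y$, so that $q_y=f_y$ for equal priors. We write $|A|$ for the Lebesgue measure of $A$ and $\#A$ for its cardinality. If a rule $g$ has error rate $L(g)$, then
\[
\Ex(g):=c\{L(g)-L^\star\}=\int\Big\{\max_y q_y(x)-q_{g(x)}(x)\Big\}\,dx .
\]
Let $\Delta(x)$ be the difference between the largest and the second largest of $q_1(x),\dots,q_c(x)$. Fix $B\ge2$, $M\ge1$ and $\alpha\ge0$. The model $\mathcal P$ consists of the distributions that satisfy the following two conditions.

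\begin{itemize}
\item[(A1)] The function $q_y$ depends only on the variables in an unknown set $R_y$ of size $r_y$, where $1\le r_y\le d$. Its partial derivatives of orders $0,\dots,k_y=\lceil\beta_y\rceil-1$ are bounded by $B$, and those of order $k_y$ are H\"older with exponent $\beta_y-k_y$ and constant $B$.
\item[(A2)] $|\{x:\Delta(x)\le t\}|\le Mt^\alpha$ for all $t>0$.
\end{itemize}

Condition (A2) is void when $\alpha=0$. When the density of $X$ is bounded below, it is the usual margin condition, with posterior probabilities measured in units of $1/c$. By (A1), $1/c\le 1-L^\star\le B/c$. Thus $\Ex(g)$ is, within a factor $B$, the \emph{fraction} of the Bayes accuracy that $g$ loses. We assume no minimal signal strength for the relevant variables.

We call $(r_y,\beta_y)$ the \emph{type} of Class $y$, and put $\rho_y=r_y/\beta_y$. The types belong to an arbitrary fixed finite set. The rules use $B$ and two integers $\bar r\ge\max_y r_y$ and $\bar k\ge\max_y k_y$. Positive constants $C$ and $\kappa$ may change from line to line. They depend only on the set of types and on $B,M,\alpha,\bar r,\bar k$, and never on $c$, $d$ or the sample sizes.

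We consider two sampling schemes.
\begin{itemize}
\item[(R)] We observe $n\ge c$ i.i.d.\ pairs $(X_i,Y_i)$, and the priors are unknown. In this scheme $n_y$ stands for the number $n/c$.
\item[(S)] We observe $n_y\ge1$ independent samples $X_i^y$ from each $f_y$, where the $n_y$ are chosen freely, and the priors are given to the rule.
\end{itemize}
A \emph{batch} of fraction $\xi$ is a part of the training set. Under (R), it contains $\lfloor\xi n\rfloor$ pairs and we put $\nu_y=\lfloor\xi n\rfloor/c$. Under (S), it contains $\nu_y=\lfloor\xi n_y\rfloor$ samples of each class. A batch gives the unbiased estimate of $\int\psi q_y$
\[
\hat\mu_y(\psi)=\frac1{\nu_y}\sum_i\one\{Y_i=y\}\psi(X_i)\quad\text{under (R)},\qquad
\hat\mu_y(\psi)=\frac{cp_y}{\nu_y}\sum_i\psi(X_i^y)\quad\text{under (S)}.
\]

Let $m=(R,j)$, where $R$ is a set of at most $\bar r$ variables and $2^{-j}$, $j=0,1,\dots$, is a bandwidth. Cut each coordinate in $R$ into $2^j$ equal intervals. This divides $[0,1]^d$ into cells $J$ of volume $v_m=2^{-j\#R}$. For $a\in\{0,\dots,\bar k\}^R$, let $P_{J,a}$ be the product of the Legendre polynomials of degrees $a_l$, $l\in R$, moved to $J$ and extended by zero. Then $|P_{J,a}|\le\one_J$. With $w_a=\prod_{l}(2a_l+1)$, define
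\begin{equation}\label{eq:proj}
\Pi_mq=\sum_{J,a}\frac{w_a}{v_m}\Big(\int P_{J,a}\,q\Big)P_{J,a},\qquad
\hat q_{y,m}=\sum_{J,a}\frac{w_a}{v_m}\,\hat\mu_y(P_{J,a})\,P_{J,a}.
\end{equation}
Here $\Pi_m$ is the orthogonal projection onto piecewise polynomials in the variables of $R$, and $\hat q_{y,m}$ is the corresponding projection kernel estimate. Put
\[
D=(\bar k+1)^{2\bar r},\qquad K=2D+6,\qquad (R,j)\wedge(R',j')=(R\cap R',\min\{j,j'\}).
\]

\subsection{Bandwidth and variable determination}\label{sec:select}

Suppose that we are given a batch, a region $A$, an accuracy $t\in(0,B]$ and a number $\ell\ge\max\{1,\log d\}$. For Class $y$, set
\[
\theta=\frac{\nu_yt^2}{8B^2D^2},\qquad \sigma_m=\theta v_m,\qquad \Lambda=(2\bar r+2)\ell .
\]
The candidates and their penalties are
\begin{gather*}
\MM=\{m=(R,j):1\le\#R\le\bar r,\ 1\le\sigma_m\le2^{\bar r}\Lambda\},\\
\pen(m)=\big(2D|A|e^{-\sigma_m}+\Lambda/\theta\big)\one\{\sigma_m<\Lambda\}.
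\end{gather*}
We compare two candidates through the set
\[
H(m,m')=\{x\in A:|\hat q_{y,m\wedge m'}(x)-\hat q_{y,m'}(x)|>(D+2)t\}.
\]
Let $\hat m$ minimize, over $\MM$,
\[
\crit(m)=\max_{m'\in\MM}\big\{|H(m,m')|-2\pen(m')\big\}_++2\pen(m).
\]
Ties are broken in a fixed order. The selected estimate is $\hat q_y=\hat q_{y,\hat m}$, and we put $\hat q_y=0$ if $\MM$ is empty. Each class thus receives its own variables and its own bandwidth.

\subsection{Elimination of classes}

Accurate estimates are needed only where two or more classes compete. The following algorithm locates this region in stages, with the smallest batches used for the coarsest stages.

\begin{alg}[One elimination pass]\label{alg:pass}
The input is a target $\tau\in(0,1]$ and numbers $\ell_1,\dots,\ell_c\ge\max\{1,\log d\}$.
\begin{enumerate}
\item Put $t_i=8^i\tau$, and let $I$ be the largest $i$ with $t_i\le B$. Form disjoint batches $i=0,\dots,I$ of fractions $2^{-i-1}$. Put $S_{I+1}(x)=\{1,\dots,c\}$.
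\item For $i=I,\dots,0$, let $A_i=\{x:\#S_{i+1}(x)\ge2\}$. For each $y$, obtain $\hat q_y^{(i)}$ from Section \ref{sec:select}, using batch $i$ and $(A,t,\ell)=(A_i,t_i,2^i\ell_y)$. Put
\[
S_i(x)=\Big\{y\in S_{i+1}(x):\hat q_y^{(i)}(x)\ge\max_{z\in S_{i+1}(x)}\hat q_z^{(i)}(x)-2Kt_i\Big\}.
\]
\item Return the nonempty sets $S^\tau(x)=S_0(x)$.
\end{enumerate}
\end{alg}

\subsection{Training sample sizes of individual classes}

The sample sizes enter the optimal rate through a single number. For $t,\ell>0$, define
\begin{equation}\label{eq:V}
s_y(t)=n_yt^{2+\rho_y},\qquad
V_\ell(t)=\sum_{y=1}^ce^{-s_y(t)}+\sum_{y:\,s_y(t)<\ell}\frac{\ell}{n_yt^{2+\alpha}}.
\end{equation}
The function $V_\ell$ is decreasing and right-continuous. Put
\[
\epsilon(\ell)=\min\{t>0:V_\ell(t)\le e^{-1}\},\qquad \epsilon_*=\epsilon(\log d).
\]
The quantity $s_y(t)$ is the order of the information in the sample about one smooth bump of height $t$ in $q_y$. The first sum in \eqref{eq:V} reflects the chance that noise produces such a bump in some class at a given point. If $s_y(t)<\log d$, Class $y$ can also hide bumps of total volume about $(\log d)/(n_yt^2)$ in an unknown variable. The second sum compares these volumes with the volume $t^\alpha$ that (A2) allows.

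Theorem \ref{thm:main} below identifies $\epsilon_*^{1+\alpha}$ as the minimax rate. Choosing sample sizes under (S) therefore amounts to making $\epsilon_*$ small at the least cost. Let $c_y$ be the number of classes that have the same type as Class $y$, and define
\begin{equation}\label{eq:alloc}
n_y^\circ(\epsilon)=\epsilon^{-2-\rho_y}\Big[\log(ec_y)+\min\{1,c_y\epsilon^{\rho_y-\alpha}\}\log d\Big].
\end{equation}

\begin{prop}\label{prop:alloc}
Let $0<\epsilon\le1$. If $n_y\ge n_y^\circ(\epsilon)$ for all $y$, then $\epsilon_*\le C\epsilon$. Conversely, every allocation with $\epsilon_*\le\epsilon$ has $\sum_yn_y\ge\frac18\sum_yn_y^\circ(\epsilon)$.
\end{prop}

For fixed $c$ and $d$ and $\beta_y=2$, this allocation makes the numbers $n_y^{2/(4+r_y)}$ comparable. The allocation of \citet{CC22}, which is derived from the upper bound \eqref{eq:CC}, makes the numbers $n_y^{(2+r_y)/(4+r_y)}$ comparable instead.

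\subsection{Minimax properties and algorithm of classification rule}

\begin{thm}\label{thm:main}
Consider either sampling scheme, any $c,d\ge2$ and any sample sizes.
\begin{itemize}
\item[(a)] For every $\alpha\ge0$, there is a rule $\hat g$ with
\[
\sup_{\mathcal P}\E\,\Ex(\hat g)\le C\min\{\epsilon_*,1\}^{1+\alpha}.
\]
\item[(b)] Suppose that
\begin{equation}\label{eq:range}
0\le\alpha\le1\quad\text{and}\quad\alpha\beta_y\le r_y-1\ \text{ for all }y,
\end{equation}
and that $M\ge M_0$. Here $M_0$ depends only on $\alpha$ and the set of types, and $M_0=1$ if $\alpha=0$. Then every rule $\hat g$ satisfies
\[
\sup_{\mathcal P}\E\,\Ex(\hat g)\ge\kappa\min\{\epsilon_*,1\}^{1+\alpha}.
\]
This holds even if the supremum is restricted to $p_y=1/c$ and $1/2\le f_y\le3/2$.
\end{itemize}
\end{thm}

Condition \eqref{eq:range} always holds for $\alpha=0$, which is the case treated by Chen and Chang. The rule in (a) is one pass of Algorithm \ref{alg:pass}, tuned with the types and $\alpha$. The next rule needs only $B$, $\bar r$ and $\bar k$.

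\begin{alg}[Adaptive elimination classifier]\label{alg:adapt}
Put $\ell_y=\ell_n:=\log(dn^4)$ for all $y$.
\begin{enumerate}
\item For $k=0,\dots,\lceil\log_2n\rceil$, run Algorithm \ref{alg:pass} on the whole training set with target $\tau_k=2^{-k}$.
\item Put $T_k(x)=S^{\tau_0}(x)\cap\dots\cap S^{\tau_k}(x)$. Let $\tilde g(x)$ be the smallest label in the last nonempty $T_k(x)$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:adapt}
For every distribution in $\mathcal P$, the bound
\begin{equation}\label{eq:adapt}
\Ex(\tilde g)\le C\big[\min\{\epsilon(\ell_n),1\}^{1+\alpha}+n^{-1}\big]
\end{equation}
holds in expectation, and also with probability at least $1-Cn^{-2}$. Let $n_{\min}=\min_yn_y$. If $\alpha<\min_y\rho_y$ and $n\le(dn_{\min})^a$ for some $a\ge1$, then the right side of \eqref{eq:adapt} is at most $C_a\min\{\epsilon_*,1\}^{1+\alpha}$, where $C_a$ may also depend on $a$.
\end{thm}

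Condition \eqref{eq:range} implies $\alpha<\min_y\rho_y$. Hence, if the total sample size is polynomial in $dn_{\min}$, the single rule $\tilde g$ attains the minimax rate throughout the range of Theorem \ref{thm:main}(b). We also obtain strong consistency with growing $c$ and $d$.

\begin{cor}\label{cor:as}
Let $c$, $d$, the sample sizes and the distribution depend on $n$, subject to (A1). If $\log(dn)=o(n_{\min})$, then $c\{L(\tilde g)-L^\star\}\to0$ with probability one. Under (R), this condition is equivalent to
\[
c\log(cd)=o(n),
\]
and if it fails, no rule has $\E\,\Ex(\hat g)\to0$ uniformly under (A1).
\end{cor}

\section{Examples}

\subsection{Classes of the same type and size}

Let all classes have type $(r,\beta)$ and sample size $\bar n$, and put $\rho=r/\beta$. Fix $\eta\in\{1/e,1/(2e)\}$. The first sum in $V_{\log d}(t)$ is at most $\eta$ exactly when $\bar nt^{2+\rho}\ge\log(c/\eta)$. The second is at most $\eta$ exactly when $\bar nt^{2+\rho}\ge\log d$ or $\bar nt^{2+\alpha}\ge c(\log d)/\eta$. Theorem \ref{thm:main} therefore gives \eqref{eq:balanced}.

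For bounded $c$, the rate is
\[
\bar n^{-\beta(1+\alpha)/(2\beta+r)}+\Big(\frac{\log d}{\bar n}\Big)^{(1+\alpha)/(2+\alpha)} .
\]
The second term has the form of the price of aggregating $d$ classifiers \citep{Le07}. As $c$ increases, this price is paid for every class, but only up to $c=(\bar n/\log d)^{(r-\alpha\beta)/(2\beta+r)}$. For larger $c$, the rate is
\[
\frac1c\Big(\frac{\log(cd)}{\bar n}\Big)^{\beta(1+\alpha)/(2\beta+r)} .
\]

For $\beta=2$, $\alpha=0$ and fixed $d$, the bound \eqref{eq:CC} is $\bar n^{-2/(4+r)}$, whereas the optimal order is $c^{-1}\{(\log c)/\bar n\}^{2/(4+r)}$. A margin condition also improves the exponent. With $r=6$, as in the ten-class example of \citet{CC22}, the exponent in \eqref{eq:CC} is $1/5$, and the optimal exponent for $\alpha=1$ is $2/5$.

\subsection{One difficult class}

Let $d$ be fixed and $t=n_1^{-1/(2+\rho_1)}$. Suppose that the other classes are well sampled, in the sense that $s_y(t)\ge\log(cd)$ for $y\ge2$. Then $\epsilon_*\ge t$. Also $V_{\log d}(bt)\le e^{-b^2}+c(cd)^{-b^2}$ whenever $b^2\ge\max\{1,\log d\}$. Hence $\epsilon_*$ is of order $t$, whatever the value of $c$. The factor $\log c$ in \eqref{eq:balanced} thus counts only the classes that are difficult to estimate.

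\section{Summary}

We have found the minimax excess error for classification with class-specific variables, as a function of the number of classes, the dimension and every individual sample size. An adaptive rule attains it under a mild condition on the sample sizes, and \eqref{eq:alloc} gives the corresponding sampling plan.

The results have some limits. They concern the elimination rules of Section 2, and we make no claim that the greedy rodeo rule is optimal. Our rules search over all variable sets of size at most $\bar r$ and require volumes of explicitly given sets; we have not studied them numerically. The upper bound holds for every $\alpha$, but we prove that it is sharp only under \eqref{eq:range}. Finally, $B$ and $\bar r$ are fixed. Densities that become more concentrated as $c$ grows, and irrelevant variables with an unknown distribution, are left for future work.

\appendix
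\section*{Supplementary}

\section{Proofs of the upper bounds}

\subsection{Estimation of one class}

\begin{lem}\label{lem:one}
There is a constant $\kappa_0>0$ with the following property. In Section \ref{sec:select}, let $A$ be nonrandom and suppose that $s:=\kappa_0\nu_yt^{2+\rho_y}\ge1$. Then
\[
|\{x\in A:|\hat q_y-q_y|>Kt\}|\le C|A|e^{-s}+\frac{C\ell}{\nu_yt^2}\one\{s<\ell\}+Z,
\]
where $Z\ge0$ and $\E Z\le Ce^{-\ell}|A|$.
\end{lem}

\begin{proof}
We drop the subscript $y$ from $q$, $\hat q$, $\hat\mu$ and $\nu$. In \eqref{eq:proj} there are at most $D$ indices $a$, and $\sum_aw_a\le D$. Hence $\|\Pi_m\psi\|_\infty\le D\|\psi\|_\infty$. Each $\Pi_m$ is a tensor product of one-dimensional orthogonal projections, with the projection onto constants used outside $R$. The one-dimensional spaces are nested, so $\Pi_{m'}\Pi_m=\Pi_{m\wedge m'}$. Since $\sigma_{m\wedge m'}\ge\sigma_{m'}$, we also have $\pen(m\wedge m')\le\pen(m')$.

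\medskip\noindent{\it Step 1: the volume on which the noise is large.}
Let $|\psi|\le1$ vanish outside a set of measure $w$, and let $0<z\le B$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
P\Big\{\hat\mu(\psi)-\int\psi q>zw\Big\}\le\exp\Big(-\frac{\nu z^2w}{4B^2}\Big).
\end{equation}
Indeed, under (S) we average $\nu$ terms bounded by $cp_y=\int q\le B$, with second moment at most $B^2w$. Under (R) we average $c\nu$ terms bounded by $c$, with second moment at most $cBw$.

Let $\bar\MM=\{m\wedge m':m,m'\in\MM\}$, which contains $\MM$. For $m\in\bar\MM$ we have $\sigma_m\ge1$. Put $N_m=\{x\in A:|\hat q_m-\Pi_mq|>t\}$. Call a cell $J$ \emph{noisy} if $|\hat\mu(P_{J,a})-\int P_{J,a}q|>tv_m/D$ for some $a$. The noisy cells cover $N_m$.

Given $i$ cells, choose an index $a$ and a sign for each, and apply \eqref{eq:bern} to the signed sum of the $P_{J,a}$, with $z=t/D$ and $w=iv_m$. A union bound shows that all $i$ cells are noisy with probability at most $\pi^i$, where $\pi=2De^{-2\sigma_m}$. We now expand a product, as in \citet{PS97}:
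\begin{align*}
\E e^{\theta|N_m|}&\le\E\prod_J\big[1+(e^{\theta|A\cap J|}-1)\one\{J\text{ is noisy}\}\big]\\
&\le\prod_J\big[1+(e^{\theta|A\cap J|}-1)\pi\big]
\le\exp\big(2D\theta|A|e^{-\sigma_m}\big).
\end{align*}
The last step uses $e^{\theta w}-1\le\theta we^{\sigma_m}$ for $0\le w\le v_m$.

If $\sigma_m<\Lambda$, Markov's inequality gives $P\{|N_m|>\pen(m)\}\le e^{-\Lambda}$. If $\sigma_m\ge\Lambda$, then $\E|N_m|\le\pi|A|\le2De^{-\Lambda}|A|$. In both cases $\E\{|N_m|-\pen(m)\}_+\le2De^{-\Lambda}|A|$. Moreover,
\[
\#\bar\MM\le d^{2\bar r}(1+\bar r+\log_2\Lambda)^2\le Ce^{(2\bar r+1)\ell}.
\]
Therefore $Z'=\max_{m\in\bar\MM}\{|N_m|-\pen(m)\}_+$ satisfies $\E Z'\le Ce^{-\ell}|A|$.

\medskip\noindent{\it Step 2: a good candidate.}
Taylor's formula on each cell gives $\|\Pi_{(R_y,j)}q-q\|_\infty\le C_12^{-j\beta_y}$, where we may take $C_1\ge B$. Let $j_0\ge0$ be the smallest $j$ for which this bound is at most $t$. Then $2^{-j_0}\ge\frac12(t/C_1)^{1/\beta_y}$. We can thus fix $\kappa_0$ so that $\sigma_{(R_y,j_0)}\ge(2\bar r+2)s\ge1$.

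If $\sigma_{(R_y,j_0)}\le2^{\bar r}\Lambda$, let $m^*=(R_y,j_0)$. Otherwise increase $j$ until $\Lambda<\sigma_{(R_y,j)}\le2^{\bar r}\Lambda$, and call this candidate $m^*$. In either case $m^*\in\MM$, $\|\Pi_{m^*}q-q\|_\infty\le t$, and
\begin{equation}\label{eq:penstar}
\pen(m^*)\le2D|A|e^{-s}+(\Lambda/\theta)\one\{s<\ell\}.
\end{equation}

\medskip\noindent{\it Step 3: the selected candidate.}
For $m'\in\MM$,
\[
\|\Pi_{m^*\wedge m'}q-\Pi_{m'}q\|_\infty=\|\Pi_{m'}(\Pi_{m^*}q-q)\|_\infty\le Dt.
\]
Hence $H(m^*,m')\subset N_{m^*\wedge m'}\cup N_{m'}$, and $|H(m^*,m')|\le2\pen(m')+2Z'$. It follows that $\crit(\hat m)\le\crit(m^*)\le2\pen(m^*)+2Z'$.

Let $x\in A$ lie outside $H(m^*,\hat m)\cup H(\hat m,m^*)\cup N_{m^*}$. Passing through $\hat q_{m^*\wedge\hat m}$, $\hat q_{m^*}$ and $\Pi_{m^*}q$, we get $|\hat q_{\hat m}(x)-q(x)|\le2(D+2)t+2t=Kt$. The three excluded sets have total measure at most
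\begin{multline*}
[2\pen(\hat m)+2Z']+[\crit(\hat m)-2\pen(\hat m)+2\pen(m^*)]+[\pen(m^*)+Z']\\
\le5\pen(m^*)+5Z'.
\end{multline*}
Now use \eqref{eq:penstar} and take $Z=5Z'$.
\end{proof}

\subsection{Analysis of one pass}

In Algorithm \ref{alg:pass}, define $F_{I+1}=\emptyset$ and
\[
F_i=F_{i+1}\cup\Big\{x\in A_i:\max_y|\hat q_y^{(i)}(x)-q_y(x)|>Kt_i\Big\}.
\]
For $x\notin F_i$, we claim that
\begin{equation}\label{eq:inv}
S_i(x)\text{ contains every Bayes label, and } q_y(x)\ge\max_zq_z(x)-4Kt_i\text{ for all }y\in S_i(x).
\end{equation}
This holds for $i=I+1$, since $t_{I+1}>B$. Suppose that it holds for $i+1$, and let $x\notin F_i$. If $x\notin A_i$, then $S_i(x)=S_{i+1}(x)$ consists of the Bayes label alone. If $x\in A_i$, all the estimates at $x$ are within $Kt_i$ of their targets, and \eqref{eq:inv} follows from the definition of $S_i$.

By \eqref{eq:inv}, $A_i\subset\{\Delta\le32Kt_i\}\cup F_{i+1}$. Thus (A2) gives
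\begin{equation}\label{eq:Ai}
|A_i|\le Ct_i^\alpha+|F_{i+1}|.
\end{equation}

\begin{lem}\label{lem:pass}
Suppose that $\epsilon>0$ and $\ell_1,\dots,\ell_c$ satisfy
\begin{equation}\label{eq:cond}
\sum_ye^{-s_y(\epsilon)}\le e^{-1},\qquad
\sum_{y:\,s_y(\epsilon)<\ell_y}\frac{\ell_y}{n_y\epsilon^{2+\alpha}}\le1,\qquad
\delta:=\sum_ye^{-\ell_y}\le e^{-1}.
\end{equation}
Let $\tau=u\epsilon\le1$ with $u\ge u_0:=\max\{2B,4/\kappa_0\}$. Then there are random variables $W_i\ge0$ such that, for $0\le i\le I$,
\[
|F_i|\le C\big(16^{-i}u^{-2}\epsilon^\alpha+W_i\big),\qquad \E W_i\le C16^{-i}\delta\tau^\alpha .
\]
\end{lem}

\begin{proof}
Since $\epsilon\le1$, we have $n_y\epsilon^2\ge s_y(\epsilon)\ge1$. Therefore $2^{i+1}\le2B/\tau\le1/\epsilon\le n_y$, and batch $i$ has $\nu_y\ge2^{-i-2}n_y$. At stage $i$, the number $s$ of Lemma \ref{lem:one} is
\[
s_{y,i}=\kappa_0\nu_yt_i^{2+\rho_y}\ge u2^is_y(\epsilon)\ge1.
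\]
In particular, $s_{y,i}<2^i\ell_y$ implies $s_y(\epsilon)<\ell_y$. We use \eqref{eq:cond} and the inequality $\sum a_y^p\le(\sum a_y)^p$ for $a_y\ge0$ and $p\ge1$. They give
\[
\sum_ye^{-s_{y,i}}\le e^{-u2^i},\qquad
\sum_{y:\,s_{y,i}<2^i\ell_y}\frac{2^i\ell_y}{\nu_yt_i^2}\le\frac{4\epsilon^\alpha}{16^iu^2},\qquad
\sum_ye^{-2^i\ell_y}\le\delta e^{1-2^i}.
\]
The set $A_i$ is independent of batch $i$. Apply Lemma \ref{lem:one} conditionally on the batches $i+1,\dots,I$, and sum over $y$. We obtain $Z_i\ge0$ with
\[
|F_i|\le|F_{i+1}|+Ce^{-u2^i}|A_i|+C16^{-i}u^{-2}\epsilon^\alpha+Z_i,\qquad
\E Z_i\le C\delta e^{-2^i}\E|A_i|.
\]
Insert \eqref{eq:Ai}, and note that $e^{-u2^i}(8^iu)^\alpha\le C16^{-i}u^{-2}$. Then
\[
|F_i|\le(1+Ce^{-2^i})|F_{i+1}|+C16^{-i}u^{-2}\epsilon^\alpha+Z_i .
\]
The product $\prod_{i\ge0}(1+Ce^{-2^i})$ is finite. Iteration proves the first claim with $W_i=Z_i+\dots+Z_I$ and $W_{I+1}=0$.

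That claim and \eqref{eq:Ai} give $\E|A_i|\le C(t_i^\alpha+\E W_{i+1})$. Hence
\[
\E W_i\le(1+Ce^{-2^i})\E W_{i+1}+C16^{-i}\delta\tau^\alpha,
\]
and a second iteration proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Every rule has $\Ex\le B$, so we may assume that $2u_0\epsilon_*\le1$. Take
\[
\epsilon=2\epsilon_*,\qquad \tau=u_0\epsilon,\qquad \ell_y=\log d+s_y(\epsilon_*).
\]
Since $V_{\log d}(\epsilon_*)\le e^{-1}$, we have $\ell_y\ge1$, and the first and third conditions in \eqref{eq:cond} hold. Also $s_y(\epsilon)\ge4s_y(\epsilon_*)$. Thus $s_y(\epsilon)<\ell_y$ implies $s_y(\epsilon_*)<\log d$ and $\ell_y\le2\log d$. The second sum in \eqref{eq:cond} is therefore at most $V_{\log d}(\epsilon_*)\le1$.

Let $\hat g(x)$ be the smallest label in $S^\tau(x)$, and call $\max_yq_y(x)-q_{\hat g(x)}(x)$ the loss at $x$. By \eqref{eq:inv}, the loss outside $F_0$ is at most $4K\tau$, and there it vanishes unless $\Delta\le4K\tau$. On $F_i\setminus F_{i+1}$ the loss is at most $4Kt_{i+1}$, because $\hat g(x)\in S_{i+1}(x)$. By (A2) and Lemma \ref{lem:pass},
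\[
\E\,\Ex(\hat g)\le C\tau^{1+\alpha}+C\sum_{i=0}^I8^i\tau\,\E|F_i|\le C\tau^{1+\alpha}\le C\epsilon_*^{1+\alpha}.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:adapt}}

Let $\epsilon=\epsilon(\ell_n)$. As before, we may assume that $u_0\epsilon\le1$. Then \eqref{eq:cond} holds with $\delta\le n^{-3}$, and $\epsilon\ge n^{-1/2}$. Let $k^*$ be the largest $k$ with $2^{-k}\ge u_0\epsilon$. Algorithm \ref{alg:adapt} includes pass $k^*$, and $\tau_{k^*}<2u_0\epsilon$. Write $F^{(k)}$ and $W^{(k)}$ for $F_0$ and $W_0$ in pass $k\le k^*$.

If $x$ is outside $F^{(0)}\cup\dots\cup F^{(k)}$, then $T_k(x)$ contains a Bayes label. So $\tilde g(x)\in T_k(x)\subset S^{\tau_k}(x)$, and the loss at $x$ is at most $4K\tau_k$. Split the cube according to the first $k\le k^*$, if any, with $x\in F^{(k)}$. On $F^{(0)}$ we bound the loss by $B$. By (A2) and Lemma \ref{lem:pass},
\begin{align*}
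\Ex(\tilde g)&\le C\tau_{k^*}^{1+\alpha}+C\sum_{k\le k^*}\tau_k|F^{(k)}|\\
&\le C\epsilon^{1+\alpha}+C\sum_{k\le k^*}\frac{\epsilon^{2+\alpha}}{\tau_k}+CW\le C(\epsilon^{1+\alpha}+W),
\end{align*}
where $W=\sum_{k\le k^*}\tau_kW^{(k)}$ and $\E W\le Cn^{-3}$. No independence among the passes has been used. Markov's inequality gives $P(W>1/n)\le Cn^{-2}$, which proves \eqref{eq:adapt}.

For the last assertion we may assume that $\epsilon_*\le1$. Since $s_y(\epsilon_*)\ge1$ and $\alpha<\rho_y$, we have $1/n\le\epsilon_*^{2+\rho_y}\le\epsilon_*^{1+\alpha}$. It remains to find $b\ge1$, depending only on $a$ and the fixed parameters, with $V_{\ell_n}(b\epsilon_*)\le e^{-1}$. The first sum in $V_{\ell_n}(b\epsilon_*)$ is at most $e^{-b^2}$. Every class in the second sum has $s_y(\epsilon_*)<\ell_n/b^2$. Put $a'=1+8a$, so that $\ell_n\le a'\log\max\{d,n_{\min}\}$.

Suppose that $d\ge n_{\min}$, and let $b^2\ge a'$. These classes then have $s_y(\epsilon_*)<\log d$. So the second sum is at most $a'b^{-2}V_{\log d}(\epsilon_*)\le a'b^{-2}$.

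Suppose that $d<n_{\min}$. Because $\sum_ye^{-s_y(\epsilon_*)}\le1$, the number of these classes is at most $e^{\ell_n/b^2}\le n_{\min}^{a'/b^2}$. Put $\eta=\min_y(\rho_y-\alpha)/(2+\rho_y)>0$. The inequality $\epsilon_*\ge n_y^{-1/(2+\rho_y)}$ gives $n_y\epsilon_*^{2+\alpha}\ge n_{\min}^\eta$. So the second sum is at most
\[
a'b^{-2}\,n_{\min}^{a'/b^2-\eta}\log n_{\min}\le Ca'b^{-2}\qquad\text{when }b^2\ge2a'/\eta.
\]
In both cases, a sufficiently large $b$ gives $V_{\ell_n}(b\epsilon_*)\le e^{-1}$. \qed

\section{Proof of Theorem \ref{thm:main}(b)}

We use equal priors, so that $q_y=f_y$. For two laws $P,P'$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:dp}
P(E)\log\{1/P'(E)\}\le\KL(P,P')+\log2 .
\end{equation}

Put $t=\frac12\min\{\epsilon_*,1\}$ and $s_y=s_y(t)$. Then $V_{\log d}(t)>e^{-1}$. Let $T$ be the number of types, and split both sums in \eqref{eq:V} by type. One of the $2T$ parts is at least $1/(2eT)$. If that part involves all $c$ classes, remove its smallest term. We obtain a set $\HH$ of classes with a common type $(r,\beta)$, and after relabeling $1\notin\HH$. With $\eta_0=1/(4eT)$, one of the following holds:
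\begin{align}
&\sum_{y\in\HH}e^{-s_y}\ge\eta_0;\label{eq:case1}\\
&\sum_{y\in\HH}\frac{\log d}{n_yt^{2+\alpha}}\ge\eta_0,\quad\text{and }s_y<\log d\text{ for all }y\in\HH.\label{eq:case2}
\end{align}
Put $\rho=r/\beta$, $k=r-1$ and $u=(x_1,\dots,x_k)$. Let $\zeta=\gamma t$, where the small constant $\gamma\le1/16$ is chosen below. Let $h$ be the largest power of $2$ not exceeding $t^{1/\beta}/8$.

\medskip\noindent{\it Step 1: background densities.}
Let $\chi(x_1)$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,1]$. Let $\psi(x_1)$ be a smooth probability density supported in $(1/4,1/2)$.

Suppose first that $r\ge2$. Let $w$ be the largest power of $2$ not exceeding $t^{\alpha/k}/8$. By \eqref{eq:range}, $h\le w\le1/8$. For a small constant $b>0$, and with $\gamma\le b/8$, put
\[
Q=\{x:u\in[0,w]^k\},\qquad G(u)=\zeta+\frac b{8k}\sum_{j=1}^k(u_j-w)_+^{k/\alpha}\le\frac b4 .
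\]
The sum is omitted when $\alpha=0$. Let $\bar f_1=1+b(\frac12-x_1)$, $\bar f_2=1-b(\frac12-x_1)$, and $\bar f_y=1$ for $y\ge3$. For $y\notin\HH$, put $f_y^0=\bar f_y$. For $y\in\HH$, put
\[
f_y^0=\bar f_y+\chi\cdot(\bar f_1-G-\bar f_y)-\mu_y\psi,\qquad
\mu_y=\int\chi\cdot(\bar f_1-G-\bar f_y).
\]
For $x_1\le1/4$ and $y\ne1$, we have $G\le b/4\le\bar f_1-\bar f_y\le b$. Hence $0\le\mu_y\le b$. Each $f^0_y$ integrates to one, and the gap $\Delta^0$ of these functions satisfies
\begin{equation}\label{eq:gap0}
\Delta^0\ge G\ \text{ on }\{x_1\le1/4\},\qquad \Delta^0\ge b|x_1-\tfrac12|\ \text{ on }\{x_1>1/4\}.
\end{equation}
Since $k/\alpha\ge\beta$ when $\alpha>0$, the H\"older norm of $f_y^0-1$ of order $\beta_y$ is at most $Cb$. We fix $b$ so that it is at most $1/4$.

If $r=1$, then $\alpha=0$ and $u$ is empty. In this case take $Q=\{x_1\le1/8\}$, $f_1^0=1+\zeta(\chi-\psi\int\chi)$, and $f_y^0=1$ for $y\ne1$.

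In both cases $\kappa t^\alpha\le|Q|\le t^\alpha$, and on $Q$,
\begin{equation}\label{eq:onQ}
f_y^0=f_1^0-\zeta\ \text{ for }y\in\HH,\qquad f_y^0\le f_1^0-\zeta\ \text{ for all }y\neq1.
\end{equation}

\medskip\noindent{\it Step 2: perturbations.}
Let $\Phi$ be smooth and nondecreasing, with $\Phi(z)=0$ for $z\le0$ and $\Phi(z)=z$ for $z\ge1/8$. Let $v_0=(\frac14,\dots,\frac14)\in\mathbb R^r$, let $e_r$ be the last unit vector, and put
\[
\phi(v)=\Phi\big(4-100\|v-v_0\|^2\big)-\Phi\big(4-100\|v-v_0-e_r/2\|^2\big).
\]
The two terms have disjoint supports inside $(0,1)^r$. We have $\int\phi=0$, $|\phi|\le4$, and $\phi\le0$ when $v_r\ge1/2$. Wherever $\phi\ge1/4$, it equals $4-100\|v-v_0\|^2$.

Divide $[0,w]^k$ into cubes of side $h$, called \emph{columns}. Divide $[0,1]$ into intervals of length $h$, called \emph{slots} and numbered $i=1,\dots,1/h$. A \emph{box} is the product of a column and a slot; when $r=1$, it is a slot. The number $N$ of boxes is at most $16^rt^{\alpha-\rho}$. For a box $J$ with lower corner $v_J$ and slot $i$, put
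\[
\phi_J(v)=(1+ih)\,\phi\big((v-v_J)/h\big),\qquad J^+=\big\{v:\phi\big((v-v_J)/h\big)\ge2\big\}.
\]
The set $J^+$ occupies a fixed positive fraction of $J$. The heights $1+ih$ are made different for the sake of Step 3.

A \emph{configuration} consists of disjoint sets $U_y$ of boxes and of variables $j_y\in\mathcal J=\{\max\{r,2\},\dots,d\}$, for $y\in\HH$. Its densities are
\[
f_y(x)=f_y^0(x)+\zeta\sum_{J\in U_y}\phi_J(u,x_{j_y})\quad(y\in\HH),\qquad f_y=f_y^0\quad(y\notin\HH).
\]
The added term has integral zero and H\"older norm at most $C\zeta h^{-\beta}\le C\gamma$. For small $\gamma$, every configuration thus satisfies (A1) and $1/2\le f_y\le3/2$.

Suppose that two configurations differ only in that $i$ boxes are removed from $U_y$. Under either sampling scheme, the laws $P,P'$ of the training set satisfy
\begin{equation}\label{eq:KL}
\KL(P,P')=n_y\KL(f_y,f_y')\le2n_y\int(f_y-f_y')^2\le128\,i\,n_y\zeta^2h^r\le128\gamma^2\,i\,s_y .
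\end{equation}

\medskip\noindent{\it Step 3: the margin condition.}
There is nothing to prove if $\alpha=0$. Let $0<\alpha\le1$, so that $r\ge2$. In this step $C$ may depend on $\gamma$.

Outside $Q$ there are no perturbations, and \eqref{eq:gap0} applies. The set $\{G\le z\}$ is empty for $z<\zeta$. For $z\ge\zeta$, its measure is at most $(w+Cz^{\alpha/k})^k\le Cz^\alpha$. The set $\{b|x_1-\frac12|\le z\}$ has measure at most $\min\{1,2z/b\}\le Cz^\alpha$. Since $|Q|\le C\zeta^\alpha$ and $\alpha\le1$, it remains to prove that
\begin{equation}\label{eq:marginQ}
|Q\cap\{\Delta\le\lambda\zeta\}|\le C\lambda|Q|\qquad(0<\lambda\le1/2).
\end{equation}

On $Q$, consider the numbers $1+(f_y-f_1)/\zeta$. For $y=1$ the number is $1$. By \eqref{eq:onQ}, any other positive number is of the form $\phi_J(u,x_{j_y})$ with $J\in U_y$. If $\Delta\le\lambda\zeta$, the two largest numbers are at least $1/2$, and one of the following occurs.

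(i) One bump has $|\phi_J(u,x_{j_y})-1|\le\lambda$. Then the corresponding value of $\phi$ lies in a subinterval of $[1/4,3/2]$ of length at most $2\lambda$. This describes a spherical shell of measure at most $C\lambda h^r$. The sum over all boxes is at most $C\lambda|Q|$.

(ii) Two bumps of different classes are both at least $1/2$ and differ by at most $\lambda$. Their boxes have the same column and different slots $i\ne i'$. Hence the two classes use different variables. Put $a=1+ih$ and $a'=1+i'h$. Rescale the $r+1$ variables involved and center them at the peaks, calling them $(\tilde u,z,z')$. Both values of $\phi$ are at least $1/4$, so the condition reads
\[
\big|g_0-100(az^2-a'z'^2)\big|\le\lambda,\qquad g_0=(a-a')\big(4-100\|\tilde u\|^2\big),
\]
where $|a-a'|/4\le|g_0|\le4$.

The quadratic form is the product of the two numbers $10(\sqrt a\,z\pm\sqrt{a'}\,z')\in[-30,30]$, and this linear change of variables has Jacobian at least $200$. Under multiplication, Lebesgue measure on $[-30,30]^2$ has image density $2\log_+(900/|v|)$. The integral of this density over $[g_0-\lambda,g_0+\lambda]$ is at most $C\lambda\log(e/|a-a'|)$. To see this when $\lambda\le|g_0|/2$, use $|v|\ge|g_0|/2$. When $\lambda>|g_0|/2$, bound it by the integral over $[-\lambda,\lambda]$, which is $4\lambda\log(900e/\lambda)$.

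Integrating over $\tilde u$, we find that this pair of boxes contributes at most $C\lambda h^{r+1}\log\{e/(|i-i'|h)\}$. There are $|Q|h^{1-r}$ columns, and
\[
\sum_{i\ne i'}\log\frac e{|i-i'|h}\le Ch^{-2}.
\]
So the total is at most $C\lambda|Q|$. This proves \eqref{eq:marginQ}. Every configuration therefore satisfies (A2) with a constant $M_0$. The choices of $b$ and $\gamma$ depend only on $\alpha$ and the set of types, and so does $M_0$.

\medskip\noindent{\it Step 4: the case \eqref{eq:case1}.}
This step is valid for any constant $\eta_0\in(0,1/2]$. Put
\[
\pi_y=\frac{\eta_0e^{-s_y}}{\sum_{z\in\HH}e^{-s_z}}\le e^{-s_y}.
\]
Take all $j_y=d$. Independently for each box, assign it to $U_y$ with probability $\pi_y$, and leave it unused with probability $1-\eta_0\ge1/2$.

Fix $x\in Q$ with $(u,x_d)\in J^+$, and condition on the assignments of all boxes other than $J$. Let $P_y$ and $P_0$ be the laws of the data when $J\in U_y$ and when $J$ is unused. By \eqref{eq:onQ}, every label other than $y$ loses at least $\zeta$ at $x$ under $P_y$, and every label in $\HH$ loses $\zeta$ under $P_0$. The conditional expected loss at $x$ is thus at least
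\[
\zeta\sum_{y\in\HH}\Big[\pi_yP_y\{\hat g(x)\ne y\}+\tfrac12P_0\{\hat g(x)=y\}\Big].
\]
By \eqref{eq:KL}, $\KL(P_y,P_0)\le s_y/2$. If $P_y\{\hat g(x)=y\}\ge1/2$, then \eqref{eq:dp} gives $P_0\{\hat g(x)=y\}\ge e^{-s_y}/4\ge\pi_y/4$. Otherwise the first term in the bracket is at least $\pi_y/2$. Each bracket is therefore at least $\pi_y/8$. The points $x$ considered fill a fixed fraction of $Q$. The average of $\E\,\Ex(\hat g)$ over configurations is hence at least $\kappa\eta_0\zeta|Q|$, which is of order $t^{1+\alpha}$.

\medskip\noindent{\it Step 5: the case \eqref{eq:case2}.}
Let $d_0\ge2$ be a constant chosen below. If $d\le d_0$, then $e^{-s_y}\ge1/d_0$ for $y\in\HH$, and Step 4 applies with $1/d_0$ in place of $\eta_0$. Now let $d>d_0$. By \eqref{eq:case2},
\[
\sum_{y\in\HH}\Big\lfloor\frac{\log d}{s_y}\Big\rfloor\ge\frac12\sum_{y\in\HH}\frac{\log d}{s_y}\ge\frac{\eta_0}2t^{\alpha-\rho}\ge\kappa_1N,
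\qquad\kappa_1=\frac{\eta_0}{2\cdot16^r}.
\]
We can thus fix disjoint sets $U_y$ with $\#U_y\le(\log d)/s_y$ and $\sum_y\#U_y\ge\kappa_1N$. Draw the $j_y$ independently and uniformly from $\mathcal J$. In the rest of the proof, sums and unions over $y$ are over $\HH$. Define
\begin{align*}
E_{y,j}&=\{x\in Q:\phi_J(u,x_j)>0\text{ for some }J\in U_y\},\\
O&=\{x\in Q:(u,x_{j_y})\in J^+\text{ for some $y$ and some }J\in U_y\}.
\end{align*}
The measure $a_y=|E_{y,j}|$ does not depend on $j$, and $\sum_ya_y\le|Q|$.

Let $x$ be uniform on $Q$, and condition on $u$. Among the events $\{(u,x_{j_y})\in J^+\}$ that make up $O$, those using the same variable are disjoint, and the different variables are independent. The sum $\Sigma$ of their probabilities is at most one. Their union therefore has probability at least $1-e^{-\Sigma}\ge\Sigma/2$. Integrating over $u$ gives $|O|\ge\kappa_2|Q|$ for every choice of the $j_y$, where $\kappa_2>0$ does not depend on $\gamma$ or $d_0$.

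Let $\Gamma_y=\{x\in Q:\hat g(x)=y\}$ and $\Omega=\bigcup_y(\Gamma_y\cap E_{y,j_y})$. On $Q\setminus\Omega$ we have $f_{\hat g}\le f_1$, and on $\bigcup_y\Gamma_y\setminus\Omega$ we have $f_{\hat g}\le f_1-\zeta$. On $O$, the largest density is at least $f_1+\zeta$. Hence
\begin{equation}\label{eq:loss}
\frac{\Ex(\hat g)}\zeta\ge|O\setminus\Omega|+\Big|\bigcup_y\Gamma_y\setminus\Omega\Big|
\ge|O|+\sum_y\big(|\Gamma_y|-2|\Gamma_y\cap E_{y,j_y}|\big).
\end{equation}

Let $\vartheta_y(u)$ be the conditional probability of $E_{y,j}$ given $u$, for $x$ uniform on $Q$. It does not depend on $j$. It is at most $1/2$, since $\phi\le0$ when $v_r\ge1/2$. The functions $e_{y,j}=\one_{E_{y,j}}-\vartheta_y\one_Q$, $j\in\mathcal J$, are conditionally independent and centered given $u$. They are thus orthogonal in $L^2(Q)$, with squared norms at most $a_y$. Put $\Xi_{y,j}=\int_{\Gamma_y}e_{y,j}$, which is at most $a_y$. Then \eqref{eq:loss} and Bessel's inequality give
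\begin{equation}\label{eq:bessel}
\frac{\Ex(\hat g)}\zeta\ge\kappa_2|Q|-2\sum_y\Xi_{y,j_y},\qquad
\sum_{j\in\mathcal J}\Xi_{y,j}^2\le a_y|\Gamma_y|.
\end{equation}
Let $\eta=\kappa_2/12$. The list $\mathcal L_y=\{j:\Xi_{y,j}>\eta(a_y+|\Gamma_y|)\}$ is a function of $\hat g$. By \eqref{eq:bessel}, it has at most $\eta^{-2}$ elements.

Let $P$ be the joint law of $(j_z)_{z\in\HH}$ and the data. Let $P'$ be the same law when the data are generated with $U_y$ empty. By \eqref{eq:KL}, $\KL(P,P')\le128\gamma^2\log d$. Under $P'$, the variable $j_y$ is independent of the data. Thus $P'(j_y\in\mathcal L_y)\le\eta^{-2}/\#\mathcal J\le d^{-1/2}$ if $d_0$ is large. By \eqref{eq:dp},
\[
P(j_y\in\mathcal L_y)\le256\gamma^2+\frac{2\log2}{\log d}\le\eta,
\]
once $\gamma$ is small and $d_0$ is large. Consequently,
\[
\E\sum_y\Xi_{y,j_y}\le\eta\,\E\sum_y(a_y+|\Gamma_y|)+\eta\sum_ya_y\le3\eta|Q| .
\]
By \eqref{eq:bessel}, the average of $\E\,\Ex(\hat g)$ over configurations is at least $\kappa_2\zeta|Q|/2\ge\kappa t^{1+\alpha}$. This completes the proof. \qed

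\section{Proofs on sample sizes and consistency}

\begin{proof}[Proof of Proposition \ref{prop:alloc}]
Let $n_y\ge n_y^\circ(\epsilon)$ and $b\ge1$. Consider the contribution of one type to $V_{\log d}(b\epsilon)$. In the first sum it is at most $c_y(ec_y)^{-b^2}\le e^{-b^2}$. If $c_y\epsilon^{\rho_y-\alpha}\ge1$, then $s_y(b\epsilon)\ge\log d$, and the type is absent from the second sum. Otherwise $n_y\ge c_y\epsilon^{-2-\alpha}\log d$, and it contributes at most $b^{-2}$. The number of types is fixed, so $V_{\log d}(b\epsilon)\le e^{-1}$ for a large constant $b$.

Conversely, let $V_{\log d}(\epsilon)\le e^{-1}$, and let $\bar n$ be the average sample size within the type of Class $y$. At least $\lceil c_y/2\rceil$ classes of this type have size at most $2\bar n$. The first sum gives
\[
2\bar n\epsilon^{2+\rho_y}\ge\log(e\lceil c_y/2\rceil)\ge\tfrac12\log(ec_y).
\]
The second sum gives either $2\bar n\epsilon^{2+\rho_y}\ge\log d$ or $4\bar n\epsilon^{2+\alpha}\ge c_y\log d$. Thus $4\bar n$ is at least each of the two terms in \eqref{eq:alloc}, and $\bar n\ge n_y^\circ(\epsilon)/8$. Summing over the classes proves the claim.
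\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:as}]
Take $\alpha=0$ and fix $t\in(0,1]$. If $\log(dn)=o(n_{\min})$, then eventually $s_y(t)\ge\ell_n$ for all $y$, and $V_{\ell_n}(t)\le ce^{-\ell_n}\le e^{-1}$. So $\epsilon(\ell_n)\to0$. Theorem \ref{thm:adapt} and the Borel--Cantelli lemma give the almost sure convergence.

Under (R), $n_{\min}=n/c$ and $\log(dn)=\log(cd)+\log(n/c)$. This gives the stated equivalence. If the condition fails, there is $t\in(0,1]$ such that $\max\{\log c,\log d\}>t^2n/c$ along a subsequence. If the maximum is $\log c$, the first sum in $V_{\log d}(t)$ exceeds one. If it is $\log d$, the second sum does. Hence $\epsilon_*>t$ along the subsequence, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\end{document}
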